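# Web Page Placement by Repeated Greedy Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Page-Placement problem, caches at fixed points of a metric each hold a bounded number of unit-size pages and serve a bounded number of unit-demand users. The two bounds are the same at every cache. For feasible instances with $m\ge2$ caches, Meyerson, Munagala and Plotkin gave a randomized algorithm whose total latency is within a factor 5 of the optimum, and which with high probability exceeds the bounds by only a factor $O(\log m)$. We give a short proof of this theorem with a deterministic algorithm and smaller capacity constants. The proof rounds no linear program and uses no probability. A small change lowers the factor 5 to $1+\varepsilon$, for $0<\varepsilon\le1$, with the bounds exceeded by a factor $O(\log(m/\varepsilon))$.

## 1 Introduction

A web cache is limited both in what it can store and in how many users it can serve. Meyerson, Munagala and Plotkin [11] asked how to distribute pages among such caches so that users find their pages nearby. Their main theorem concerns **Page-Placement**, where the locations of the $m$ identical caches are given. It achieves five times the optimal latency, provided both capacities may grow by a factor $O(\log m)$ [11, Theorems 1 and 2].

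Their proof first merges users by means of a minimum-cost flow. It then solves a linear program strengthened by a cutting plane, filters and rescales the solution, and rounds it at random on two levels. The analysis applies Chernoff bounds five times, and it must handle the dependence between users of the same page.

We keep the flow and replace everything after it. Each user carries a price, and the caches take turns lowering the total price as much as one cache-load allows. One round of turns halves the excess of the total price over the optimum. After $O(\log m)$ rounds, almost every group of merged users has at least half of its members served, and the others can follow them. This gives the full theorem, with no probability of failure.

We also give a short, independent argument for the second result of [11]. It concerns **Cache-Placement**, where identical caches are bought at a uniform price and may share a location. We obtain the ratio 12, where [11] has 13.325.

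### 1.1 Previous Work

Guha and Munagala [7] reduced the capacity blowup for Page-Placement to a constant, again by rounding a linear program. Their latency ratio, as reported in [1], is 13, so their result and that of [11] are incomparable. When caches may serve any number of users, constant ratios are known with no blowup [2, 4]. Those algorithms do not control the load on a cache.

Several of our ingredients are borrowed. The initial flow, the groups, and the use of the flow assignment as a last resort come from [11]. The halving inequality is the classical analysis of the locally greedy algorithm of Fisher, Nemhauser and Wolsey [5]. Optimizing one bin at a time appears for assignment and caching problems in [3, 6]. The closest precedent for our overall plan is Young's work on $k$-median [14, 15], which makes greedy choices against a penalty for unassigned clients and, in [15], repairs the few that remain.

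Our addition is to share one penalty among all members of a group, and to pair unserved members with served ones. This makes the number of rounds independent of the number of users.

The Cache-Placement argument is assembled from standard ideas, and we do not claim that its ratio is the best available. We replace soft capacities by linear charges, as in [8, 10]. This leaves a case of facility location with service installation costs [12], which we handle by filtering [9, 13].

### 1.2 Organization of the Paper

Section 2 contains the entire proof of the main theorem. Section 3 treats Cache-Placement, with one standard lemma proved in Appendix A. Section 4 gives the ratio $1+\varepsilon$, and Section 5 lists open problems.

## 2 The Page-Placement Problem

The input lists a set $U$ of users and a set $C$ of $m\ge2$ caches in an undirected network. (With one cache there is nothing to decide.) Let $d$ be the shortest-path distance, scaled so that its values are integers. Every user requests one page. Each cache has room for $a$ pages and $b$ users, where the positive integers $a$ and $b$ are the $cap_p$ and $cap_u$ of [11].

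A solution assigns each user to a cache, and a cache stores the pages that its users request. The cost is the sum of the distances from users to their caches. Call a set of users a *batch* if it has at most $b$ members and they request at most $a$ distinct pages. A solution is feasible when each cache receives a batch.

As in [11], we assume that a feasible solution exists. Fix an optimal one, with batches $S_c^*$ and cost $\mathrm{OPT}$. Its existence implies that at most $ma$ pages are requested in all.

Set
$$k=\lceil\log_2(4m^2)\rceil .$$
We will find, deterministically and in polynomial time, a solution of cost at most $5\,\mathrm{OPT}$ with at most $(k+2)a$ pages and $(2k+1)b$ users at each cache.

### 2.1 Algorithm

**Step 1: homes.** Ignore the pages, and use minimum-cost flow to find a cheapest assignment $h:U\to C$ with at most $b$ users per cache. The optimal solution is one such assignment, so
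$$H:=\sum_u d(u,h(u))\le \mathrm{OPT}.$$
We call $h(u)$ the *home* of $u$. Partition the users into *groups*, two users being in the same group when they have the same home and request the same page. There are at most $m\cdot ma=m^2a$ groups.

**Step 2: greedy rounds.** A *trial* with parameter $T>0$ starts with all users unclaimed. Each member $u$ of a group $G$ starts with the price
$$\pi(u)=\frac{2T}{a\,|G|}.$$
The trial has $k$ rounds, and in each round every cache takes one turn. On its turn, cache $c$ finds a batch $S\subseteq U$, possibly empty, that maximizes
$$\sum_{u\in S}\bigl(\pi(u)-d(u,c)\bigr). \tag{1}$$
It *claims* each $u\in S$, replacing any earlier claim on $u$, and sets $\pi(u)=d(u,c)$.

A group is *bad* if more than half of its members are unclaimed when the trial ends, and *good* otherwise. We run fresh trials with $T=\frac12,1,2,4,\dots$ and keep the first one that has at most $2a$ bad groups.

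**Step 3: assignment.**

- A claimed user goes to the cache that claimed it last.
- In a good group, each unclaimed user picks a different claimed member as its *partner*, and goes to the partner's cache.
- In a bad group, each unclaimed user goes home.

### 2.2 Analysis

We first check that a turn can be carried out efficiently.

**Lemma 1.** *A batch maximizing (1) can be found in polynomial time.*

*Proof.* Number the pages $1,2,\dots$. Let $n_p$ be the number of users of page $p$, and let $g_p(t)$ be the sum of the $t$ largest values of $\pi(u)-d(u,c)$ among them. Let $F_p(i,j)$ be the maximum of (1) over sets of at most $j$ users who request at most $i$ distinct pages, all numbered at most $p$. Then $F_0(i,j)=F_p(0,j)=0$. For $p,i\ge1$, the value $F_p(i,j)$ is the largest of
$$F_{p-1}(i,j)\qquad\text{and}\qquad g_p(t)+F_{p-1}(i-1,j-t),\quad 1\le t\le\min(j,n_p).$$
We may assume $a,b\le|U|$, so the table has polynomial size. ∎

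The next lemma is the heart of the proof. Write $\Phi$ for the total price $\sum_u\pi(u)$ at the end of a trial.

**Lemma 2.** *Every trial ends with $\Phi\le\mathrm{OPT}+T/2$.*

*Proof.* A subset of a batch is a batch, so a maximizer of (1) has no negative term. Hence prices never rise.

Let $\pi_i$ denote the prices after round $i$, and $\Phi_i$ their sum. On its turn in round $i$, cache $c$ lowers the total price by the maximum of (1). It could have chosen $S_c^*$, and the prices at that moment are at least $\pi_i$. The sets $S_c^*$ partition $U$, so summing over the caches gives
$$\Phi_{i-1}-\Phi_i\ \ge\ \sum_{c}\sum_{u\in S_c^*}\bigl(\pi_i(u)-d(u,c)\bigr)\ =\ \Phi_i-\mathrm{OPT}.$$
Equivalently, $\Phi_i-\mathrm{OPT}\le\frac12(\Phi_{i-1}-\mathrm{OPT})$. Each group starts with total price $2T/a$, so $\Phi_0\le2m^2T$. Therefore $\Phi-\mathrm{OPT}\le 2m^2T/2^k\le T/2$. ∎

A small total price leaves room for only a few bad groups, so the doubling stops in time.

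**Lemma 3.** *Step 2 stops with $T\le\max(\frac12,\,2\,\mathrm{OPT})$.*

*Proof.* Unclaimed users keep their starting prices, so each bad group contributes more than $T/a$ to $\Phi$. If $T\ge\mathrm{OPT}$, then $\Phi\le 2T$ by Lemma 2, and there are at most $2a$ bad groups. Thus $T$ is doubled only while $T<\mathrm{OPT}$. ∎

There are therefore $O(\log(\mathrm{OPT}+2))$ trials of $km$ turns each, and the algorithm runs in polynomial time. We can now read off the two guarantees.

**Theorem 1.** *On a feasible instance, the algorithm gives each cache at most $(k+2)a$ pages and at most $(2k+1)b$ users.*

*Proof.* A cache claims $k$ batches, which account for at most $ka$ pages and $kb$ users. Those who follow partners bring no new page and at most $kb$ more users. Those sent home add at most $b$ users by Step 1. They belong to at most $2a$ bad groups, so they add at most $2a$ pages. ∎

**Theorem 2.** *On a feasible instance, the algorithm's solution costs at most $5\,\mathrm{OPT}$.*

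*Proof.* A claimed user $v$ pays $\pi(v)$, and a user $u$ sent home pays $d(u,h(u))$. A user $u$ with partner $v$ can reach the cache of $v$ by way of their common home and $v$ itself, so it pays at most
$$d(u,h(u))+d(v,h(v))+\pi(v).$$
The pairs $\{u,v\}$ are disjoint. So in the sum of all these bounds, each user's distance from home appears at most once, and each price at most twice. By Lemmas 2 and 3, the cost is at most
$$H+2\Phi\ \le\ 3\,\mathrm{OPT}+T\ \le\ 5\,\mathrm{OPT}+\tfrac12 .$$
The cost and $\mathrm{OPT}$ are integers, so the $\frac12$ can be dropped. ∎

To compare with [11], note that $k<2\log_2m+3$. For all $m\ge2$ this gives
$$k+2\le7\log_2m<11\ln m,\qquad 2k+1\le1+10\log_2m<1+15\ln m .$$
The corresponding factors in [11, Theorem 1] are $(3e+6)\log m$ and $1+18\log m$. Ours are smaller whether those logarithms are natural or binary.

## 3 The Cache-Placement Problem

We now choose the caches as well. Any number may be opened at each point of a set $L$ of locations, at a price $x\ge0$ apiece. Each cache must receive a batch, and we minimize the price of the caches plus the total distance.

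For a set $V$ of users and a nonempty $A\subseteq L$, write $D(V,A)=\sum_{u\in V}d(u,A)$. We need the following standard fact [9, 13].

**Lemma 4.** *Given a nonempty $V\subseteq U$ and a rational $f\ge0$, we can find in polynomial time a nonempty $A\subseteq L$ such that, for every nonempty $B\subseteq L$,*
$$f|A|+D(V,A)\le4\bigl(f|B|+D(V,B)\bigr).$$

*Proof.* See Appendix A. ∎

### 3.1 Algorithm

Apply Lemma 4 to $U$ with $f=x$, obtaining $A$. For each requested page $p$, apply it to the set $U_p$ of users of $p$ with $f=x/(2a)$, obtaining $A_p$. For every location, fix a nearest point of $A$. Send each $u\in U_p$ to a nearest point of $A_p$, and from there to the fixed point of $A$.

Suppose that $c\in A$ receives $n_c$ users, who request $q_c$ pages. List these users page by page. Cut the list after every $b$-th user and at the end of every $a$-th page. This leaves at most $1+n_c/b+q_c/a$ pieces, each of them a batch. Open one cache at $c$ for each piece.

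**Theorem 3.** *With a uniform cache price and several caches allowed per location, this algorithm respects both capacities and is a 12-approximation.*

*Proof.* By the triangle inequality, a user $u\in U_p$ travels at most $2d(u,A_p)+d(u,A)$. Page $p$ reaches at most $|A_p|$ locations, so $\sum_cq_c\le\sum_p|A_p|$. The total cost is therefore at most
$$\bigl(x|A|+D(U,A)\bigr)+2\sum_p\Bigl(\frac{x}{2a}|A_p|+D(U_p,A_p)\Bigr)+\frac{x|U|}{b}. \tag{2}$$

Take an optimal solution, with $N$ caches and total distance $D^*$. Let $B$ be the set of locations it uses, and $B_p$ the set of those holding $p$. Then
$$|B|\le N,\qquad \sum_p|B_p|\le aN,\qquad |U|\le bN,$$
and both $D(U,B)$ and $\sum_pD(U_p,B_p)$ are at most $D^*$. By Lemma 4, (2) is at most
$$4(xN+D^*)+8\bigl(\tfrac12xN+D^*\bigr)+xN\ =\ 9xN+12D^*.\qquad∎$$

## 4 Extensions

The factor 5 in Section 2 can be brought close to 1 by running more rounds and choosing cheap partners.

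**Theorem 4.** *Let $\delta\in(0,\frac12]$ be rational and let $k=\lceil\log_2(m^2/\delta^2)\rceil$. For a feasible instance of Page-Placement as defined in Section 2, a deterministic polynomial-time algorithm finds a solution of cost at most $(1+8\delta)\mathrm{OPT}$ with at most $(k+2)a$ pages and $(2k+1)b$ users at each cache.*

*Proof.* Run the algorithm of Section 2.1 with this $k$ and with three changes.

- A member $u$ of $G$ starts with the price $d(u,h(u))+T/(\delta a|G|)$.
- A group $G$ is bad when more than $\delta|G|$ of its members are unclaimed.
- The partners in a good group are the claimed members with the smallest values of $w(v)=d(v,h(v))+\pi(v)$.

Now $\Phi_0\le\mathrm{OPT}+m^2T/\delta$, so the halving argument gives $\Phi\le\mathrm{OPT}+\delta T$. A bad group still contributes more than $T/a$ to $\Phi$. Hence the proofs of Lemma 3 and Theorem 1 apply unchanged.

Each user $u$ pays at most $\pi(u)$, plus $w(v)$ if it follows a partner $v$. In a good group, the partners form at most a fraction $\delta/(1-\delta)\le2\delta$ of the claimed members, and they have the smallest values of $w$. So the cost is at most
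$$\Phi+2\delta(H+\Phi)\le(1+4\delta)\mathrm{OPT}+2\delta T.$$
If $\mathrm{OPT}\ge1$, then $T\le2\,\mathrm{OPT}$ and the bound follows. If $\mathrm{OPT}=0$, then $T=\frac12$, and the cost is a nonnegative integer smaller than 1. ∎

## 5 Open Problems

The greedy rounds use a logarithmic number of batches per cache, whereas [7] obtains a constant blowup by linear programming. We do not know whether an equally elementary argument gives a constant blowup. We have also worked only with unit pages and unit demands, the setting of the theorems of [11]. Unequal sizes and demands are discussed there as extensions, and handling them here would require a substitute for the exact dynamic program of Lemma 1.

## A Proofs for Section 3

### A.1 Lemma 4

Solve the linear program
$$\min\ f\sum_{c\in L}y_c+\sum_{u\in V}r_u,\qquad r_u=\sum_cz_{uc}\,d(u,c),\quad \sum_cz_{uc}=1,\quad 0\le z_{uc}\le y_c .$$
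Its value is at most $f|B|+D(V,B)$ for every nonempty $B\subseteq L$.

Let the *ball* of $u$ be the set of locations within distance $\frac32r_u$ of $u$. By Markov's inequality, it has $y$-weight at least $\frac13$. Scan the users in order of increasing $r_u$, and keep a user if its ball is disjoint from the balls of all users kept so far. Form $A$ by taking one nearest location for each kept user.

The kept balls are disjoint, so $|A|\le3\sum_cy_c$. The ball of any $u$ meets the ball of some kept $v$ with $r_v\le r_u$, and $d(v,A)\le r_v$. Hence
$$d(u,A)\le\tfrac32r_u+\tfrac32r_v+r_v\le4r_u .$$
Thus $f|A|+D(V,A)$ is at most four times the value of the linear program. ∎
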